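# On the convex hull of an association scheme: a short proof of its completely positive description

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk and Pasechnik described the convex hull of the permuted copies of an association scheme by linear constraints over the completely positive cone. Their proof rests on a theorem of Povh and Rendl for the quadratic assignment problem. We give a self-contained proof of both results, in which the only computation of substance is one sum of squares with value $n-n=0$.

The proof covers symmetric and nonsymmetric schemes. We restore a factor $n$ missing from the original statement, and make the order of the classes explicit in the nonsymmetric case.

**Keywords:** association schemes, completely positive matrices, semidefinite programming, quadratic assignment problem

**AMS classification:** 90C22, 90C27, 05E30

## 1 Introduction

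Hamiltonian cycles and balanced complete bipartite graphs both generate association schemes. The traveling salesman and maximum bisection problems are therefore linear optimization problems over the permuted copies of a fixed scheme. De Klerk and Pasechnik [6] used this to derive semidefinite programming (SDP) relaxations, and gave an exact description of the convex hull being relaxed [6, Theorem 5.1]. That description is the main theorem considered here.

The difficulty in [6] lies in a quoted result of Povh and Rendl [10, Theorem 3], which says that a certain affine section of the completely positive cone is the convex hull of the lifted permutation matrices. Related descriptions are due to Aurora and Mehta [1] and, for graph isomorphism, to Mančinska, Roberson and Varvitsiotis [8, Theorem 3.1] and Nikolentzos and Vazirgiannis [9, Theorem 3].

The standard approach is to write the completely positive matrix in terms of nonnegative factors. The zero constraints then leave each factor with at most one nonzero entry in each row and column. We take this step from the earlier work. What remains is to show that a nonzero factor has $n$ nonzero entries, all equal.

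For this, [8] and [9] use the condition that every block of the matrix has entry sum one. The former then argues from the extremality of rank-one matrices in the semidefinite cone, and the latter compares sums of Gram vectors. The block sum condition is not among the constraints in [6, 10], so there it would have to be derived first.

In this paper we bypass the block sums. We add up, over all factors, the squared deviations of the row sums from their own mean, and the given constraints make the total zero. No auxiliary matrix, rank argument or extra coordinate is needed. The passage to association schemes is then the observation that two linear maps agree on a basis.

The general device of forcing each factor to attain equality in the Cauchy–Schwarz inequality is not new. It appears in Burer's reformulation theorem [2], and related arguments are used for stable sets in [5] and with squared constraints in [7]. The vanishing distance between Gram vectors in [9] is a close relative of our identity. The contribution here is the shorter proof, not the results.

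The whole proof is in Section 3. Sections 4 and 5 are not needed for it: they treat the SDP results of [6] and the extension to coherent configurations.

### Notation

The symbols $I$, $J$ and $e$ stand for the identity matrix, the all-ones matrix and the all-ones vector, and $\Pi_n$ for the set of $n\times n$ permutation matrices. We write $M\ge 0$ for entrywise nonnegativity, and $M\succeq0$ if $M$ is Hermitian positive semidefinite. The vector $\mathrm{vec}(Z)$ lists the columns of $Z$ in order. A matrix $Y$ of order $n^2$ is divided into $n\times n$ blocks $Y^{(rs)}$ $(r,s=1,\dots,n)$.

## 2 Preliminaries on association schemes

We only fix terminology; see [4, Chapter 12] for background.

**Definition 2.1.** An *association scheme* is a set $\{A_0,\dots,A_d\}$ of commuting, nonzero, zero-one $n\times n$ matrices such that $A_0=I$, $\sum_iA_i=J$, the set is closed under transposition, and its complex span $\mathcal B$ is closed under multiplication.

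The algebra $\mathcal B$ has a second basis $E_0=\frac1nJ,E_1,\dots,E_d$, consisting of mutually orthogonal Hermitian idempotents with sum $I$. The *eigenvalues* $p_j(i)$ and *dual eigenvalues* $q_j(i)$ are defined by

$$A_j=\sum_{i=0}^d p_j(i)E_i,\qquad nE_j=\sum_{i=0}^d q_j(i)A_i\qquad(j=0,\dots,d).$$

Given real $n\times n$ matrices $X_0,\dots,X_d$, let $\Phi$ be the linear map on $\mathcal B$ with $\Phi(A_i)=X_i$. Then

$$\sum_{i=0}^d q_j(i)X_i=n\,\Phi(E_j)\qquad(j=0,\dots,d).\tag{1}$$

## 3 The exact conic programming reformulation

A matrix $Y$ of order $n^2$ is *completely positive* if it is a finite sum

$$Y=\sum_k\mathrm{vec}(Z_k)\,\mathrm{vec}(Z_k)^T\tag{2}$$

with $n\times n$ matrices $Z_k\ge0$. Let $\mathcal Y$ be the set of completely positive $Y$ with

$$\sum_{r=1}^nY^{(rr)}=I,\qquad \mathrm{trace}(Y^{(rs)})=\delta_{rs}\quad(r,s=1,\dots,n),\qquad \mathrm{trace}(JY)=n^2.$$

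For $M\in\mathbb C^{n\times n}$, let $\Psi_Y(M)$ be the matrix with entries $\mathrm{trace}(MY^{(rs)})$.

If $Z$ has columns $z_1,\dots,z_n$, then block $(r,s)$ of $\mathrm{vec}(Z)\mathrm{vec}(Z)^T$ is $z_rz_s^T$, and $\mathrm{trace}(Mz_rz_s^T)=z_r^TM^Tz_s$. Hence (2) gives

$$\sum_{r}Y^{(rr)}=\sum_kZ_kZ_k^T,\qquad \Psi_Y(M)=\sum_kZ_k^TM^TZ_k,\qquad \mathrm{trace}(JY)=\sum_k(e^TZ_ke)^2.\tag{3}$$

We begin with the new proof of the result of Povh and Rendl.

**Lemma 3.1.** *One has $\mathcal Y=\mathrm{conv}\{\mathrm{vec}(P)\mathrm{vec}(P)^T: P\in\Pi_n\}$.*

*Proof.* Write a completely positive $Y$ as in (2), with every $Z_k\neq0$, and let $\mu_k:=e^TZ_ke/n>0$ be the mean row sum of $Z_k$. By (3), with $M=I$, we have $Y\in\mathcal Y$ if and only if

$$\sum_kZ_kZ_k^T=I,\qquad\sum_kZ_k^TZ_k=I,\qquad\sum_k\mu_k^2=1.\tag{4}$$

These equations hold if $Z_k=\mu_kP_k$ with $P_k\in\Pi_n$ and $\sum_k\mu_k^2=1$. So $\mathcal Y$ contains the convex hull.

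Conversely, assume (4). A product of two entries in the same column or row of $Z_k$ is a term in an off-diagonal entry of one of the first two sums. All terms are nonnegative, so this product is zero. Thus $Z_k$ has at most one nonzero entry in each column and each row. Moreover,

$$\sum_k\|Z_ke-\mu_ke\|^2=e^T\Big(\sum_kZ_k^TZ_k\Big)e-n\sum_k\mu_k^2=n-n=0,$$

so every row of $Z_k$ sums to $\mu_k$. Therefore $Z_k=\mu_kP_k$ with $P_k\in\Pi_n$, and (2) is a convex combination with weights $\mu_k^2$. □

We can now prove the theorem of de Klerk and Pasechnik.

**Theorem 3.1** (cf. [6, Theorem 5.1]). *Let $\{A_0,\dots,A_d\}$ be an association scheme, and let $X_0,\dots,X_d$ be real $n\times n$ matrices. There exist $Y\in\mathcal Y$ and $Y_0,\dots,Y_d$ such that*

$$\sum_{i=0}^dq_j(i)X_i=nY_j\qquad(j=0,\dots,d),\tag{5}$$

$$X_i\ge0\qquad(i=0,\dots,d),\tag{6}$$

$$(Y_j)_{rs}=\mathrm{trace}(E_jY^{(rs)})\qquad(j=0,\dots,d;\ r,s=1,\dots,n),\tag{7}$$

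*if and only if*

$$(X_0,\dots,X_d)\in\mathrm{conv}\{(PA_0^TP^T,\dots,PA_d^TP^T):P\in\Pi_n\}.\tag{8}$$

*With $Y^{(sr)}$ in place of $Y^{(rs)}$ in (7), the same holds with $A_i$ in place of $A_i^T$ in (8).*

*Proof.* By (1), equation (5) says $Y_j=\Phi(E_j)$, while (7) says $Y_j=\Psi_Y(E_j)$. The linear maps $\Phi$ and $\Psi_Y$ agree on the basis $\{E_j\}$ of $\mathcal B$ exactly when they agree on the basis $\{A_i\}$. So, for a given $Y$, equations (5) and (7) can be satisfied exactly when $X_i=\Psi_Y(A_i)$ for all $i$.

The map $Y\mapsto(\Psi_Y(A_i))_i$ is linear, and by (3) it sends $\mathrm{vec}(P^T)\mathrm{vec}(P^T)^T$ to $(PA_i^TP^T)_i$. By Lemma 3.1, it maps $\mathcal Y$ onto the set in (8). On that set, (6) holds automatically.

Finally, exchanging $r$ and $s$ replaces $\Psi_Y(A_i)$ by its transpose. □

### Remarks

1. The factor $n$ in (5) is present in equation (2) of [6], but is dropped in equation (11) there. It is needed: without it, the case $j=0$ would give $\sum_iX_i=\frac1nJ$ instead of $J$.

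2. A scheme is closed under transposition, so $\{PA_i^TP^T\}_i$ and $\{PA_iP^T\}_i$ are the same scheme. Thus (8) is the conclusion of [6], with the order of the classes specified. For symmetric schemes the transposes disappear.

## 4 The SDP relaxation

The relaxation in [6] consists of (5) and (6), together with

$$X_0=I,\qquad Y_0=\tfrac1nJ,\qquad Y_j\succeq0\quad(j=1,\dots,d).\tag{9}$$

It is shown in [6], by block diagonalization, that the exact formulation implies this relaxation. Formula (3) makes that step unnecessary.

**Corollary 4.1.** *Every solution of (5)–(7) with $Y\in\mathcal Y$ satisfies (9).*

*Proof.* By (8), $X_0=I$ and $nY_0=\sum_iX_i=J$. By (3), $Y_j=\sum_kZ_k^TE_j^TZ_k$, which is positive semidefinite because $E_j^T\succeq0$. □

For completeness we also prove the two structural results on the relaxation. The ideas are those of [6], but the map $\Phi$ removes the calculations with the eigenvalue matrices.

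**Theorem 4.1** ([6, Theorems 3.1 and 3.2]).

*(a) If (5) and (9) hold, then $\sum_{j=0}^dY_j=I$ and, for $j=1,\dots,d$,*

$$Y_je=0,\qquad\sum_{i=0}^dp_j(i)Y_i=X_j,\qquad X_je=p_j(0)e.$$

*(b) If $\sum_i\alpha_iA_i\succeq0$, then the inequality $\sum_i\alpha_iX_i\succeq0$ is a conic combination of the inequalities $\sum_iq_j(i)X_i\succeq0$ $(j=1,\dots,d)$ and the equation $\sum_iX_i=J$.*

*Proof.* (a) Applying $\Phi$ to $\sum_jE_j=I$ and to $\sum_ip_j(i)E_i=A_j$ gives the two matrix identities. Then $\sum_{j\ge1}e^TY_je=e^T(I-\frac1nJ)e=0$, so $Y_j\succeq0$ forces $Y_je=0$ for $j\ge1$. Hence $X_je=p_j(0)Y_0e=p_j(0)e$.

(b) Write $\sum_i\alpha_iA_i=\sum_j\beta_jE_j$. The $\beta_j$ are eigenvalues of this matrix, so they are nonnegative. Applying $\Phi$ gives, for all $X_0,\dots,X_d$,

$$\sum_i\alpha_iX_i=\sum_j\frac{\beta_j}{n}\sum_iq_j(i)X_i.$$

For $j=0$ the inner sum is $\sum_iX_i$. □

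### 4.1 The maximum bisection problem

Let $W$ be a symmetric weight matrix of order $2m$. For the scheme of $K_{m,m}$, the relaxation in [6] maximizes $\frac12\mathrm{trace}(WX_1)$ subject to

$$I+X_1+X_2=J,\qquad(m-1)I-X_2\succeq0,\qquad I-X_1+X_2\succeq0,\qquad X_1,X_2\ge0.\tag{10}$$

The relaxation of Frieze and Jerrum [3] maximizes $\frac14\mathrm{trace}(W(J-X))$ subject to

$$\mathrm{diag}(X)=e,\qquad Xe=0,\qquad X\succeq0.\tag{11}$$

(In [6], $W(J-X)$ is misprinted as $(W-J)X$.)

**Theorem 4.2** ([6, Theorem 4.1]). *These two problems have the same optimal value.*

*Proof.* As in [6], use the substitution $X_1=\frac12(J-X)$, $X_2=\frac12(J+X)-I$. It matches the objectives, parametrizes the equation in (10), and gives $I-X_1+X_2=X$.

If (10) holds, the nonnegative matrices $X_1$ and $X_2$ have zero diagonal, so $\mathrm{diag}(X)=e$. Also $e^TXe=-2e^T((m-1)I-X_2)e\le0$, so $X\succeq0$ gives $Xe=0$.

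If (11) holds, the entries of $X$ lie in $[-1,1]$, so $X_1,X_2\ge0$. Since $X_2e=(m-1)e$, the matrix $(m-1)I-X_2$ is a weighted graph Laplacian, and hence positive semidefinite. □

## 5 Generalization to coherent configurations

The proof of Theorem 3.1 used only that the $A_i$ are nonnegative and that $\{A_i\}$ and $\{E_j\}$ are bases of the same space. It therefore also applies to coherent configurations, for which [6] gives a relaxation. These are defined as in Definition 2.1, except that the matrices need not commute and $I$ may be a sum of several of them.

**Corollary 5.1.** *Let $\{A_1,\dots,A_d\}$ be a coherent configuration, and let $F_j=\sum_iq_j(i)A_i$ $(j=1,\dots,d)$ be any basis of its complex span. Real $n\times n$ matrices $X_1,\dots,X_d$ satisfy*

$$\sum_{i=1}^dq_j(i)X_i=\Psi_Y(F_j)\qquad(j=1,\dots,d)$$

*for some $Y\in\mathcal Y$ if and only if $(X_i)_i\in\mathrm{conv}\{(PA_i^TP^T)_i:P\in\Pi_n\}$.*

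*Proof.* The equations say that $\Psi_Y$ and the linear map $A_i\mapsto X_i$ agree on the basis $\{F_j\}$, that is, $X_i=\Psi_Y(A_i)$ for all $i$. Now apply Lemma 3.1 and (3), as in the proof of Theorem 3.1. □
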